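# Two Views Determine a Magnetic Field: Non-Abelian X-Ray Transforms with a Spectral Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-of-flight polarimetric neutron tomography, the non-Abelian X-ray transform of a magnetic field $B$ is recorded for a whole band of wavelengths at once. We ask how many beam directions are then needed to recover $B$. The answer is two: any two non-parallel views determine a divergence-free $C^1$ field with non-degenerate zeros in a strictly convex body, given its normal component on the boundary. A single view determines the field up to rigid translations of its field lines along the beam. For smooth fields this ambiguity occurs exactly when there is a band of nested invariant tori, so one view suffices generically.

For nowhere vanishing fields without trapped field lines we also prove a Hölder stability estimate from a single beam axis. We deduce that posterior means are consistent from two noisy views, and converge at an algebraic rate in the single-axis setting.

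## 1. Introduction

### 1.1 Non-Abelian X-ray transforms with a spectral parameter

Let $M\subset\mathbb R^3$ be a compact strictly convex body with smooth boundary and outer unit normal $\nu$. A vector field $B$ on $M$ defines a matrix field $\Phi_B:M\to\mathfrak{so}(3)$ by $\Phi_Bw=w\times B$. For $v\in\mathbb S^2$, let $M_v\subset v^\perp$ be the orthogonal projection of $M$. Over each $y\in M_v$ lies a chord $x(t)$, $0\le t\le T$, with $\dot x=v$. Given $\lambda\in\mathbb R$, solve
$$\dot U+\lambda\,\Phi_B(x(t))\,U=0,\qquad U(T)=\mathrm{id},$$
and set $C_B(v,y,\lambda)=U(0)\in SO(3)$. This is the scattering data of $\lambda\Phi_B$, in the convention of Monard, Nickl and Paternain [MNP].

For a single value of $\lambda$, the following is obtained by slicing $M$ with planes.

**Theorem 1.1** ([PSU]; see also [No, E, DLSSS]). *Fix $\lambda\neq0$. A smooth field $B$ is determined by $C_B(v,\cdot,\lambda)$ for all $v$ in a great circle.*

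Later work has provided stability estimates and statistical guarantees [MNP], local results in dimension three [PSUZ, Bo], and injectivity for general structure groups [PS]. All of it uses a continuum of directions. This is unavoidable for the classical X-ray transform, where finitely many directions always leave an infinite-dimensional kernel [SSW].

Fix a bounded open interval $\Lambda\ne\emptyset$, however short. We call the restriction of $C_B(v,\cdot,\cdot)$ to $M_v\times\Lambda$ the *view of $B$ in direction $v$*. Our question is:

> How many views determine a magnetic field?

Call $B\in C^1(M,\mathbb R^3)$ *admissible* if $\operatorname{div}B=0$, if $B$ has no zeros on $\partial M$, and if $DB$ is invertible at every zero of $B$. Admissible fields are open and dense among divergence-free $C^1$ fields; for density, subtract a small regular value.

**Theorem 1.2.** *Let $B,\tilde B$ be admissible with $B\cdot\nu=\tilde B\cdot\nu$ on $\partial M$. If they have the same views in two linearly independent directions, then $B=\tilde B$. One view does not suffice in general, but it does for a generic smooth field.*

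The second sentence is made precise in Theorem 2.2. The first involves no smallness or analyticity, and no assumption on the dynamics of the field lines. It is a non-linear effect. Indeed, the linearisation at $B=0$ of the views in directions $v_1,\dots,v_m$ annihilates the divergence-free field $\partial_{v_1}\cdots\partial_{v_m}\operatorname{curl}a$ for every test field $a$.

### 1.2 Time-of-flight polarimetric neutron tomography

A neutron that enters $M$ with spin $w$ leaves with spin $C_B^{-1}w$, where $\lambda$ is proportional to its wavelength. At a pulsed source, the wavelength is read from the arrival time. A whole view is therefore acquired without moving the sample, whereas each further direction requires a new set of exposures. The experiment in [Sa] used 60 directions. The normal component $B\cdot\nu$ is continuous across $\partial M$, so it can be measured from outside.

In [Sa, DLSSS], the range of wavelengths serves to average reconstructions and to avoid phase wrapping. We use it to resolve depth, in three steps.

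1. On one chord, the dependence on $\lambda$ determines the direction of $B$ as a function of the accumulated phase $\int|B|\,dt$. The relation between phase and depth is lost.
2. The equation $\operatorname{div}B=0$ forces the error in depth to be constant along each field line. It therefore vanishes on field lines that reach $\partial M$.
3. Two fields sharing two views give rise to a measure-preserving homeomorphism that moves each trapped field line by a translation. We show that it must be the identity.

The uniqueness in the first step is essentially known. The equation on a chord is the spectral problem of the Heisenberg ferromagnet, which is gauge equivalent to the Zakharov–Shabat system [ZT]. We prove a quantitative version by adapting the Liouville argument for the Borg–Marchenko theorem (cf. [Be]). Reading off the length of a path at large imaginary $\lambda$ is an idea from [HL, LX].

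The other two steps, and the results on finitely many views, appear to be new. There are related ideas in other settings. The constraint $\operatorname{div}B=0$ is used numerically to convert optical depth into height in solar physics [LLNS]. Multi-frequency polarimetry has been proposed for three-dimensional reconstruction in radio astronomy [TPPT]. Lionheart [Li] suggests that spectral data on each ray may reduce the number of rays needed.

### 1.3 The statistical observation model

As in [MNP], we observe
$$Y_i=C_B(v_i,y_i,\lambda_i)+\mathcal E_i,\qquad i=1,\dots,N.$$
The noise matrices $\mathcal E_i$ have i.i.d. $N(0,1)$ entries. The design points $(v_i,y_i,\lambda_i)$ are i.i.d. with law $\mu$ and independent of the noise. Given $v$, the point $y$ is uniform on $M_v$, and $\lambda$ is independent of $(v,y)$. We consider two designs.

* **(D1)** $v$ is uniform on two linearly independent directions, and $\lambda$ is uniform on $\Lambda$.
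* **(D2)** $v$ is fixed, and $\lambda$ has density $\frac2\pi(1+\lambda^2)^{-2}$ on $\mathbb R$.

Since $C_B(v,y,-\lambda)=C_B(-v,y,\lambda)^{-1}$, negative values of $\lambda$ correspond to reversing the beam. We write $D_N$ for the data and $P_B^N$ for its law.

### 1.4 Basic notation

The zero set of $B$ is denoted by $Z$; it is finite when $B$ is admissible. Off $Z$ we put $b=B/|B|$, and *field lines* are the maximal integral curves of $b$. A tilde marks the corresponding objects for $\tilde B$. The Frobenius and operator norms of a matrix are $|\cdot|_F$ and $\|\cdot\|$.

## 2. Results for the deterministic inverse problem

We first describe exactly what a single view fails to see.

**Theorem 2.1.** *Let $B,\tilde B$ be admissible with $B\cdot\nu=\tilde B\cdot\nu$ on $\partial M$. They have the same view in direction $v$ if and only if there is $h\in C(M)\cap C^1(M^{int}\setminus Z)$, vanishing on $\partial M$, such that $F(x)=x+h(x)v$ is a homeomorphism of $M$ and*
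$$B\cdot\nabla h=0,\qquad B=(1+\partial_vh)\,\tilde B\circ F\qquad\text{on }M^{int}\setminus Z.\tag{2.1}$$
*In that case $B=\tilde B$ in the interior of the set of points whose $B$-field line meets $\partial M$.*

A smooth field *has a band of flux tori* if there is a smooth embedding of $(-1,1)\times\mathbb T^2$ into $M^{int}\setminus Z$ such that $B$ is tangent to each torus $\{r\}\times\mathbb T^2$.

**Theorem 2.2.** *Let $B$ be smooth and admissible, and let $v\in\mathbb S^2$. The following are equivalent.*

*(a) Some smooth admissible $\tilde B\ne B$ has the same normal component on $\partial M$ and the same view in direction $v$.*

*(b) $B$ has a band of flux tori.*

*Fields with such a band form a meagre subset of the Fréchet space of smooth divergence-free fields on $M$. They include fields that vanish nowhere and are constant near $\partial M$.*

In particular, whether one view suffices does not depend on its direction.

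For stability, we assume that the field outside the sample is known. Fix an integer $k\ge2$, a number $K\ge1$ and a field $B_*$ on $\mathbb R^3$. Let $\mathcal K$ be the set of divergence-free $B\in C^k(\mathbb R^3,\mathbb R^3)$ with
$$B=B_*\ \text{ outside }M,\qquad\|B\|_{C^k}\le K,\qquad|B|\ge1/K.$$
We call $B\in\mathcal K$ *non-trapping* if none of its field lines is contained in $M$. Put
$$d_v(B,\tilde B)=\sup_{y\in M_v,\ \lambda\ne0}\frac{|C_B(v,y,\lambda)-C_{\tilde B}(v,y,\lambda)|_F}{|\lambda|}.$$
For any two continuous fields, Duhamel's formula gives the forward estimate
$$d_v(B,\tilde B)\le\sqrt2\,\operatorname{diam}(M)\,\|B-\tilde B\|_{L^\infty(M)}.\tag{2.2}$$

**Theorem 2.3.** *Let $B\in\mathcal K$ be non-trapping. There is $c=c(B,M,k,K)$ such that, for all $\tilde B\in\mathcal K$ and $v\in\mathbb S^2$,*
$$\|B-\tilde B\|_{L^\infty(M)}\le c\,d_v(B,\tilde B)^\theta,\qquad\theta=\frac{k-1}{2k+2}.$$

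## 3. Bayesian inversion from one or two views

### 3.1 Main result

Let $\Pi$ be a Borel probability measure on a bounded set $\mathcal F\subset C(M,\mathbb R^3)$. The posterior distribution is
$$d\Pi(B\,|\,D_N)\propto\exp\Big(-\frac12\sum_{i\le N}|Y_i-C_B(v_i,y_i,\lambda_i)|_F^2\Big)\,d\Pi(B),$$
and $\bar B_N$ denotes its mean.

**Theorem 3.1.** *(a) Consider design (D1). Let $\mathcal F$ be a compact subset of $C^1(M,\mathbb R^3)$ consisting of admissible fields with a common normal component. For every $B_0$ in the support of $\Pi$,*
$$\|\bar B_N-B_0\|_{C^1(M)}\to0\quad\text{in }P^N_{B_0}\text{-probability}.$$

*(b) Consider design (D2), with $\mathcal F=\mathcal K$ and $B_0\in\mathcal K$ non-trapping. Suppose that, for some $a>3/k$ and all small $\delta>0$,*
$$\Pi\big(\|B-B_0\|_{L^\infty}\le\delta\big)\ge\exp(-\delta^{-a}).\tag{3.1}$$
*Then, for every $\eta<\theta/(5a+10)$,*
$$P^N_{B_0}\big(\|\bar B_N-B_0\|_{L^\infty(M)}>N^{-\eta}\big)\to0.$$

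### 3.2 Remarks and discussion

**Remark 3.2** [Priors and rates]. The set $\mathcal K$ has uniform $\delta$-nets of cardinality at most $\exp(c\delta^{-3/k})$. Mixing the uniform measures on $2^{-j}$-nets with weights $2^{-j}$ gives a prior satisfying (3.1) for every $B_0\in\mathcal K$ and $a>3/k$. The exponents $\theta$ and $\eta$ have not been optimised. Theorem 2.3 and Theorem 3.1(b) use all real $\lambda$, and we claim no rate for a bounded band.

**Remark 3.3** [The hypotheses]. The divergence condition cannot be dropped. For a small test function $\chi$, the fields $e_3$ and $(1+\partial_{v_1}\cdots\partial_{v_m}\chi)e_3$ have the same views in directions $v_1,\dots,v_m$.

The normal component is also needed. In the unit ball, the function $p=4x_2^2+x_3^2-1$ has integral zero over every chord in the directions $(\frac12,\pm\frac{\sqrt3}2,0)$. So for small $\varepsilon$ the admissible fields $e_1$ and $(1+\varepsilon p)e_1$ share these two views.

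Theorem 2.1 needs some condition on the zeros. If $\chi$ is a test function that is odd in $x_1$, then $(0,\partial_3\chi,-\partial_2\chi)$ has the same view in direction $e_1$ as the zero field. We do not know whether two views suffice for fields with arbitrary zero sets.

**Remark 3.4** [One incoming spin]. Fix $w_0\in\mathbb S^2$. Suppose that, on a dense subset of $\partial M$, neither $B$ nor $\tilde B$ is parallel to $w_0$. Then in Theorems 1.2 and 2.1 it is enough to measure the vector $C_B^{-1}w_0$, so that one incoming polarisation replaces three. This is proved at the end of Section 4.1.

## 4. Proofs

### 4.1 The inverse problem on one chord

Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices. For $b\in C^1([0,L],\mathbb S^2)$ put $S=b\cdot\sigma$, so that $S=S^*$ and $S^2=\mathrm{id}$. Define $U(s,r)=U(s,r;z)$ by
$$\partial_sU=-izS(s)U,\qquad U(r,r)=\mathrm{id}.$$
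This matrix is entire in $z$, has determinant one, equals $\mathrm{id}$ at $z=0$, and satisfies
$$\|U(s,r;z)\|\le e^{|s-r||\operatorname{Im}z|}.\tag{4.1}$$

Suppose $B$ has no zeros on a chord, and parametrise the chord by the phase $s=\int|B|\,dt\in[0,L]$. Then $U(L,0;\lambda/2)$ is the continuous lift of $\lambda\mapsto C_B^{-1}$ to $SU(2)$ that equals $\mathrm{id}$ at $\lambda=0$.

**Lemma 4.1.** *Let $b\in C^1([0,L],\mathbb S^2)$ and $\tilde b\in C^1([0,\tilde L],\mathbb S^2)$, and put*
$$\epsilon^2=\int_{\mathbb R}\|U(L,0;z)-\tilde U(\tilde L,0;z)\|^2\,\frac{dz}{z^2}.$$
*Then*
$$|L-\tilde L|\lesssim\epsilon^2,\qquad\sup_{0\le s\le L\wedge\tilde L}\Big|\int_0^s(b-\tilde b)\Big|\lesssim\epsilon,$$
*with constants depending only on an upper bound for $L,\tilde L,\|b'\|_\infty,\|\tilde b'\|_\infty$.*

*Proof.* We may assume that $\epsilon$ is small and $L\ge\tilde L$.

*Step 1: asymptotics.* Choose $g(0)\in SU(2)$ with $g(0)^{-1}S(0)g(0)=\sigma_3$, and solve $g'=\frac12S'Sg$. Since $S'$ anticommutes with $S$, we have $g\in SU(2)$ and $g^{-1}Sg=\sigma_3$, and the matrix $Q=-g^{-1}g'$ is off-diagonal and bounded. Let $e_+,e_-$ be the columns of $g$.

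For $\operatorname{Im}z>0$, the vector $\omega(s)=e^{izs}g(s)^{-1}U(s,0)e_+(0)$ has norm at most one by (4.1). It satisfies
$$\omega_1(s)=1+\int_0^sQ_{12}\,\omega_2\,dr,\qquad\omega_2(s)=\int_0^se^{2iz(s-r)}Q_{21}\,\omega_1\,dr.$$
Hence $\omega_2$, and then $\omega_1-1$, are $O(1/\operatorname{Im}z)$. The same argument applies backwards from $L$ with $e_-$. Thus the matrix with columns
$$J(z)=\big[\,e^{izs}U(s,0)e_+(0),\ \ e^{iz(L-s)}U(s,L)e_-(L)\,\big]$$
satisfies
$$J(z)=g(s)+O(1/\operatorname{Im}z)\tag{4.2}$$
uniformly in $s$. Fix $R\ge1$ such that the error has norm at most $\frac12$ for $\operatorname{Im}z\ge R$.

*Step 2: the lengths.* By the Paley–Wiener theorem,
$$f(z):=\frac{U(L,0;z)-\tilde U(\tilde L,0;z)}z=\int_{-L}^Le^{izt}\hat f(t)\,dt,\qquad\|\hat f\|_{L^2}\lesssim\epsilon.\tag{4.3}$$
So $\|f(i\tau)\|\le c_0\epsilon\,\tau^{-1/2}e^{\tau L}$ for $\tau>0$. For $\tau\ge R$, (4.2) gives $\|U(L,0;i\tau)\|\ge\frac12e^{\tau L}$. Together with (4.1), this yields
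$$\tfrac12-e^{-\tau(L-\tilde L)}\le c_0\epsilon\,\tau^{1/2}.$$
Take $\tau=(4c_0\epsilon)^{-2}$, or let $\tau\to\infty$ if $\epsilon=0$. We obtain $L-\tilde L\lesssim\epsilon^2$.

For real $z$ we have $\|U(L,0)-U(\tilde L,0)\|\le\min\{2,|z|(L-\tilde L)\}$. Restricting $b$ to $[0,\tilde L]$ therefore changes $\epsilon$ by at most $(8(L-\tilde L))^{1/2}\lesssim\epsilon$. So we may assume $L=\tilde L$.

*Step 3: the curves.* Fix $s$ and put $W(z)=\tilde U(s,0)U(0,s)$. Define $\tilde J$ like $J$, with $\tilde U$ in place of $U$ but with the same vectors $e_+(0)$ and $e_-(L)$. By (4.1), $\tilde J$ is bounded in the upper half-plane.

The first column of $WJ-\tilde J$ vanishes, and the second is
$$e^{iz(L-s)}\,\tilde U(s,0)\big[U(0,L)-\tilde U(0,L)\big]e_-(L).$$
The bracket is the adjugate of $zf(z)$. By (4.2) and (4.3), the functions
$$w(z)=\frac{W(z)-\mathrm{id}}z\qquad\text{and}\qquad\frac{\tilde J(z)J(z)^{-1}-\mathrm{id}}z$$
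therefore differ by $O(\epsilon)$ in $L^2$ on the line $\operatorname{Im}z=R$.

The second function belongs to the Hardy space $H^2(\operatorname{Im}z>R)$, so its restriction to this line has only non-negative frequencies. By Paley–Wiener, the first has the form
$$w(z)=\int_{-2L}^{2L}e^{izt}\hat w(t)\,dt.$$
Plancherel's theorem now gives $\|\hat w\|_{L^2(-2L,0)}\lesssim\epsilon$. The same argument in the lower half-plane, with $e_+$ and $e_-$ interchanged, gives $\|\hat w\|_{L^2(0,2L)}\lesssim\epsilon$. Hence $\|w(0)\|\lesssim\epsilon$. Since $w(0)=W'(0)=i\int_0^s(b-\tilde b)\cdot\sigma$, the lemma follows. ∎

Suppose $C_B=C_{\tilde B}$ for $\lambda\in\Lambda$ on a chord containing no zero of either field. By analyticity this holds for all $\lambda$, so the lifts agree and $\epsilon=0$. Thus $L=\tilde L$, and $b=\tilde b$ as functions of the phase.

*Proof of Remark 3.4.* Take a chord without zeros at whose entry point neither field is parallel to $w_0$, and suppose $C_B^{-1}w_0=C_{\tilde B}^{-1}w_0$ for $\lambda\in\Lambda$. Then $\tilde U(\tilde L,0)^{-1}U(L,0)$ commutes with $w_0\cdot\sigma$ for all $z$. Its eigenvalues are zero-free entire functions of exponential type, unimodular on $\mathbb R$ and equal to one at $z=0$. Their product is one, so
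$$U(L,0)=\tilde U(\tilde L,0)\,e^{-i\alpha z\,w_0\cdot\sigma}\qquad\text{for some }\alpha\in\mathbb R.$$

As $\tau\to\infty$, every limit point of $e^{-\tau L}U(L,0;i\tau)$ has norm at most one, has determinant zero, and maps $e_+(0)$ to $e_+(L)$. The limit is therefore $e_+(L)e_+(0)^*$, and likewise for $\tilde U$.

By hypothesis, $\tilde e_+(0)$ is not orthogonal to either eigenline of $w_0\cdot\sigma$. Comparing growth rates gives $L=\tilde L+|\alpha|$. By symmetry $\tilde L=L+|\alpha|$, so $\alpha=0$. Such chords are dense, so the full views agree. ∎

### 4.2 One view: proof of Theorem 2.1

Take coordinates $x=(x_1,y)$ with $v=e_1$, and let $(a(y),y)$ be the entry point of the chord over $y$. The function $a$ is continuous on $M_v$ and smooth in its interior. Put
$$\varphi(x)=\int_{a(y)}^{x_1}|B(t,y)|\,dt,\qquad A(x)=\int_{a(y)}^{x_1}B(t,y)\,dt.\tag{4.4}$$
Both are continuous on $M$ and $C^1$ in $M^{int}$. For $\varphi$ this follows by dominated convergence, since $|B|$ is Lipschitz and is $C^1$ off a finite set. Moreover, $\varphi$ is strictly increasing along chords.

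Differentiating (4.4) and using $\operatorname{div}B=0$, we find
$$\operatorname{div}A=j(y):=-\sqrt{1+|\nabla a|^2}\;(B\cdot\nu)(a(y),y).\tag{4.5}$$
The function $j$ is the same for $B$ and $\tilde B$.

Suppose the views agree. By Section 4.1, the total phases of the two fields agree on all but finitely many chords, and hence on all chords by continuity. So $x\mapsto(\varphi(x),y)$ and $x\mapsto(\tilde\varphi(x),y)$ are homeomorphisms of $M$ onto the same set. The equation
$$\tilde\varphi\circ F=\varphi\tag{4.6}$$
therefore defines a homeomorphism $F(x)=x+h(x)e_1$ of $M$, with $h=0$ on $\partial M$. Section 4.1 and continuity also give
$$\tilde A\circ F=A.\tag{4.7}$$

By the implicit function theorem, $h$ is $C^1$ on $O=M^{int}\setminus F^{-1}(\tilde Z)$. Differentiating (4.7) in $x_1$ gives $B=(1+\partial_1h)\,\tilde B\circ F$ on $O$. Taking instead the divergence of (4.7) gives
$$j=(\operatorname{div}\tilde A)\circ F+\big((\partial_1\tilde A)\circ F\big)\cdot\nabla h=j+(\tilde B\circ F)\cdot\nabla h.$$
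Thus (2.1) holds on $O$.

If $x\in Z\cap O$, then $B$ is a scalar multiple of the continuous non-vanishing field $\tilde B\circ F$ near $x$. So $DB(x)$ has rank at most one, contradicting admissibility. Hence $F(Z)\subset\tilde Z$. By symmetry $F(Z)=\tilde Z$, and $O=M^{int}\setminus Z$. Since $F$ is increasing along chords, we also have
$$\tilde b\circ F=b\quad\text{off }Z.\tag{4.8}$$

Conversely, suppose $h$ is as in the theorem. On each chord that avoids $Z$, the second equation in (2.1) says that the two matrix ODEs differ by a change of variable fixing the endpoints. The scattering data agree on these chords, and on the others by continuity.

Finally, $h$ vanishes on every field line that meets $\partial M$. By (2.1), $B=\tilde B$ on every open set where $h=0$. ∎

### 4.3 Two views: proof of Theorem 1.2

The second sentence of the theorem follows from Theorem 2.2, which is proved in Section 4.4. Here we prove the first.

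Let $F_j=\mathrm{id}+h_jv_j$, $j=1,2$, be the maps from Section 4.2. Choose coordinates in which $P=\operatorname{span}(v_1,v_2)$ is the plane $x_3=0$. Put
$$G=F_2^{-1}\circ F_1=\mathrm{id}+u,$$
and extend $u$ by zero to a continuous map $\mathbb R^3\to P$. It suffices to show that $u=0$. Indeed, then $h_1v_1=h_2v_2$, so $h_1=0$ and $B=\tilde B$.

Extend $B$ to a compactly supported $C^1$ field on $\mathbb R^3$, with flow $\phi_t$. The extension need not be divergence-free, and $Z$ still denotes the zeros in $M$. The homeomorphism $G$ has three properties.

**(i)** *$G(Z)=Z$, and $b\circ G=b$ wherever $b$ is defined.* This follows from $F_j(Z)=\tilde Z$ and (4.8).

**(ii)** *$u\circ\phi_t=u$.* By (2.1) and (4.8), $F_1$ translates each arc of a $B$-field line in $M^{int}$ onto an arc of a $\tilde B$-field line. The map $F_2^{-1}$ does the same with the two fields interchanged. Hence the continuous function $t\mapsto u(\phi_t(x))$ is locally constant wherever it is non-zero, and so it is constant.

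**(iii)** *$G$ preserves each plane $x_3=\mathrm{const}$ and the measure $|B|\,dx_1dx_2$ on it.* By (4.6), $F_j$ pushes $|B|\,dt$ forward to $|\tilde B|\,dt$ on each chord in direction $v_j$. Now apply Fubini's theorem.

Suppose that $\Omega=\{u\ne0\}$ is non-empty. Then $\partial\Omega$ is a compact $\phi_t$-invariant subset of $M$ on which $u=0$. We will find in $\partial\Omega$ a closed curve whose field lines are all translates of one another, and show that this is impossible.

**Lemma 4.2.** *The set $\partial\Omega$ contains no zero of $B$.*

*Proof.* Suppose, after a translation, that $0\in Z\cap\partial\Omega$, and let $A_0=DB(0)$. There are $p_n\to0$ with $u_n:=u(p_n)\ne0$, and $u_n\to0$. We may take $p_n$ to be a point of the compact invariant set $\{u=u_n\}$ nearest to the origin. Then $p_n\ne0$.

After passing to a subsequence, $p_n/|p_n|\to\xi$ and $u_n/|u_n|\to w$. For fixed $t$, the points $q_n=\phi_t(p_n)$ satisfy $q_n/|p_n|\to e^{tA_0}\xi$. The choice of $p_n$ therefore gives
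$$|e^{tA_0}\xi|\ge1\quad\text{for all }t\in\mathbb R.\tag{4.9}$$

By (i) and (ii),
$$\big(B(q_n+u_n)-B(q_n)\big)\times B(q_n)=0.$$
Divide by $|u_n||p_n|$ and let $n\to\infty$. Since $B$ is $C^1$, we obtain $A_0w\times A_0e^{tA_0}\xi=0$. As $A_0$ is invertible, $e^{tA_0}\xi\in\mathbb Rw$ for all $t$. So $\xi$ is an eigenvector of $A_0$ with a non-zero real eigenvalue, contradicting (4.9). ∎

Let $\psi_t$ be the local flow of $b$. By Lemma 4.2 it is complete on $\partial\Omega$. For each $t$, the displacement
$$\Xi_t(x)=\psi_t(x)-x$$
is therefore defined and $C^1$ in a neighbourhood of $\partial\Omega$. By (i) and (ii), the curve $t\mapsto G(\psi_t(x))=\psi_t(x)+u(x)$ is an integral curve of $b$. Hence
$$\Xi_t\circ G=\Xi_t\tag{4.10}$$
wherever $\Xi_t$ is defined.

For $x\in\partial\Omega$ set
$$E_x=\{w\in P:\ d\Xi_t(x)w=0\text{ for all }t\}.$$

**Lemma 4.3.** *Let $x\in\partial\Omega$, and let $q$ lie in the closure of the field line through $x$. Then $b(q)\notin E_x$. Moreover, $q$ can be chosen so that $b(q)\in P$. In particular, $E_x\ne P$.*

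*Proof.* By the variational equation, a vector $w\in P$ lies in $E_x$ exactly when $Db(\psi_t(x))w=0$ for all $t$. This condition passes to the closure of the field line, which is invariant. So $E_x\subset E_q$.

If $b(q)\in E_q$, then $b(\psi_t(q))=d\psi_t(q)b(q)=b(q)$ for all $t$. The field line through $q$ would be a complete straight line contained in $M$, which is impossible.

Finally, if $q$ maximises $x_3$ on the closure of the field line through $x$, then $b_3(q)=0$. ∎

Choose a plane $H$ parallel to $P$ that meets $\Omega$. Let $\Sigma\subset\partial\Omega$ be the boundary of $\Omega\cap H$ in $H$; it is compact and non-empty. Fix $p\in\Sigma$ and define the compact set
$$\Gamma=\{x\in\Sigma:\ \Xi_t(x)=\Xi_t(p)\text{ for all }t\}.$$

**Lemma 4.4.** *The set $\Gamma$ is a one-dimensional $C^1$ submanifold of $H$ without boundary.*

*Proof.* Let $x\in\Gamma$. Since $E_x\ne P$, for some $t_0$ a component $f$ of $(\Xi_{t_0}-\Xi_{t_0}(p))|_H$ has $df(x)\ne0$. Complete $f$ to $C^1$ coordinates $(\xi,f)$ on $H$ centred at $x$. Near $x$ we have $\Gamma\subset\{f=0\}$, and we must prove the reverse inclusion.

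The measure in (iii) is $\varrho\,d\xi\,df$, with $\varrho$ continuous and positive. Replace $\xi$ by
$$\vartheta=\int_0^\xi\varrho(\xi',f)\,d\xi'.$$
Then $(\vartheta,f)$ are continuous coordinates in which the measure is $d\vartheta\,df$.

The map $G$ fixes $x$ and preserves $f$ by (4.10). It preserves the orientation of $H$, being the identity outside a compact set. So on a small square centred at $x$ we have $G(\vartheta,f)=(G_1(\vartheta,f),f)$, with $G_1$ increasing in $\vartheta$.

Applying (iii) to rectangles $[\vartheta_1,\vartheta_2]\times I$ gives
$$\int_I\big(G_1(\vartheta_2,f)-G_1(\vartheta_1,f)\big)\,df=(\vartheta_2-\vartheta_1)|I|.$$
Hence $G$ is a shear on this square:
$$G(\vartheta,f)=(\vartheta+\kappa(f),f),\qquad\kappa\text{ continuous}.$$

Since $x\in\Sigma$, we have $\kappa(0)=0$, and there are $f_n\to0$ with $\kappa(f_n)\ne0$. The whole arc $\{f=0\}$ of the square therefore lies in $\Sigma$. In particular, every $\Xi_t$ is defined and continuous near this arc.

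By (4.10), on any compact $\vartheta$-interval of the square and for large $n$, the function $\Xi_t(\cdot,f_n)$ has period $\kappa(f_n)$. These periods are non-zero and tend to zero, so the uniform limit $\Xi_t(\cdot,0)$ is constant. Thus the arc lies in $\Gamma$. ∎

*Conclusion of the proof.* By Lemma 4.3 there are times $t_n$ with $\psi_{t_n}(p)\to q$ and $b(q)\in P$. Choose $x\in\Gamma$ maximising the function $x\mapsto x\cdot(e_3\times b(q))$. By Lemma 4.4, the tangent line of $\Gamma$ at $x$ is spanned by $b(q)$. Every $\Xi_t$ is constant on $\Gamma$, so $b(q)\in E_x$.

On the other hand, $\psi_t(x)=\psi_t(p)+x-p$ for all $t$. Differentiating gives $b(\psi_t(x))=b(\psi_t(p))$. So $q'=q+x-p$ lies in the closure of the field line through $x$, and $b(q')=b(q)\in E_x$. This contradicts Lemma 4.3. Hence $u=0$. ∎

### 4.4 Flux tori: proof of Theorem 2.2

**(b) implies (a).** On the band put $h=\varepsilon\chi(r)$, where $0\ne\chi\in C_c^\infty(-1,1)$, and extend $h$ by zero. For small $\varepsilon\neq0$, the map $F=\mathrm{id}+hv$ is a diffeomorphism of $M$. Define $\tilde B$ by the second equation in (2.1).

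Since $DF\,B=B$ and $\det DF=1+\partial_vh$, the field $\tilde B$ is the Piola transform of $B$, and so it is divergence-free. It equals $B$ outside the band and has no zeros in the band, so it is admissible. It has the same view as $B$ by Theorem 2.1. Finally, $\tilde B\ne B$, because $\tilde\varphi\circ F=\varphi$ and $F\ne\mathrm{id}$.

**(a) implies (b).** The function $h$ of Theorem 2.1 is not identically zero. By (4.6), it is smooth in $M^{int}$ outside the finitely many chords through $Z$.

The flow of $B$ is complete on $\{h\ne0\}$ and preserves $h$. The set of points of $\{h\neq0\}$ near which $h$ is not smooth is therefore invariant. An orbit in this set stays in a single chord, so it converges to a zero of $B$. Consequently, $h$ is smooth wherever its value lies outside the finite set $h(Z)\cup\{0\}$.

By Sard's theorem, $h$ attains a regular value outside this finite set. A component of the corresponding level set is a closed orientable surface in $M^{int}\setminus Z$. The field $B$ is tangent to it and has no zeros there, so it is a torus. The neighbouring level sets form a band.

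**An example.** Use cylindrical coordinates $(r,\vartheta,x_3)$. Choose a closed disc in the half-plane $\{r>0\}$ whose solid of revolution lies in $M^{int}$. Let $\Psi(r,x_3)$ be smooth, equal to $r^2/2$ outside the disc, and somewhere in the disc larger than $\max_Mr^2/2$. Let $\chi(r,x_3)$ be smooth, positive on the disc, and supported in a slightly larger disc. Put
$$B=\nabla\Psi\times\nabla\vartheta+\chi\nabla\vartheta.$$
This field is divergence-free, and it equals $e_3$ near the axis and near $\partial M$. Its two terms are orthogonal and never vanish together, so it has no zeros. The level sets of $\Psi$ in $M$ near an attained regular value above $\max_Mr^2/2$ give a band.

**Genericity.** We use a standard Baire argument of Kupka–Smale type (cf. [R]). Call a closed orbit in $M^{int}$ *non-degenerate* if its linearised return map does not have the eigenvalue 1. No such orbit meets a band, since $dr$ would be a non-zero invariant covector.

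Let $(O_i)$ be a countable basis of non-empty open subsets of $M^{int}$. Let $\mathcal G_i$ be the set of smooth divergence-free fields with a non-degenerate closed orbit meeting $O_i$. Each $\mathcal G_i$ is open, so $\bigcup_i\partial\mathcal G_i$ is meagre.

If $B$ has a band, choose $O_i$ inside it. Then $B\notin\mathcal G_i$, and it remains to show that $B\in\overline{\mathcal G_i}$. We make two arbitrarily small perturbations.

First we create a closed orbit through a point $p\in O_i$, lying on the torus $r=r_0$. In band coordinates $(r,\vartheta_1,\vartheta_2)$, the closed form $\iota_B\mathrm{vol}$ equals $dr\wedge\alpha_r$. Here each $\alpha_r$ is a closed nowhere vanishing 1-form on $\mathbb T^2$, with kernel spanned by $B$. Add the closed form
$$\chi(r)\,dr\wedge(\varepsilon_1d\vartheta_1+\varepsilon_2d\vartheta_2),\qquad\chi\in C_c^\infty(-1,1),\quad\chi(r_0)=1,$$
choosing small $\varepsilon_1,\varepsilon_2$ that make both periods of $\alpha_{r_0}$ rational. A multiple of the new form $\alpha_{r_0}$ is the differential of a submersion $\mathbb T^2\to\mathbb R/\mathbb Z$. The orbit through $p$ is now closed.

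Next we make this orbit non-degenerate. Take a flow box $(t,q_1,q_2)$ at $p$ in which the field is $\partial_t$, the volume form is $dt\,dq_1dq_2$, and the closed orbit is $\{q=0\}$. Add the divergence-free field
$$\varepsilon\,\chi_1(t)\,\chi_2(|q|)\,(q_1\partial_{q_2}-q_2\partial_{q_1}),$$
where the cut-off functions satisfy $\int\chi_1=1$ and $\chi_2=1$ near $0$.

The orbit persists, and its linearised return map is composed with the rotation through angle $\varepsilon$. The resulting map has determinant one and trace of the form $c_1\cos\varepsilon+c_2\sin\varepsilon$. This analytic function is not identically 2, so the orbit is non-degenerate for all small $\varepsilon\ne0$. ∎

### 4.5 Stability estimate: proof of Theorem 2.3

Write $d=d_v(B,\tilde B)$, which we may assume to be small. Take $v=e_1$ and $M\subset(0,\ell)\times\mathbb R^2$. Extend each chord to the segment $[0,\ell]\times\{y\}$. This multiplies the data of both fields by the same orthogonal matrices, so it does not change $d$.

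Define $\varphi$ and $A$ on all of $\mathbb R^3$ by (4.4) with $a\equiv0$. Put $L(y)=\varphi(\ell,y)$, and define $\gamma$ by
$$A(x)=\gamma(\varphi(x),y).$$
Since $\partial_1\varphi\ge1/K$, the map $\gamma(s,y)$ is bounded in $C^k(I\times\mathbb R^2)$ for each bounded interval $I$, uniformly over $\mathcal K$.

*Step 1: the field in phase coordinates.* The covering $SU(2)\to SO(3)$ is a local diffeomorphism, and the lifts of the two data sets agree at $\lambda=0$. So the lifts differ by $O(d|\lambda|)$ as long as $d|\lambda|$ is below a fixed small constant. They always differ by at most 2. Hence $\epsilon^2\lesssim d$ in Lemma 4.1, and
$$|L-\tilde L|\lesssim d,\qquad|\gamma-\tilde\gamma|\lesssim d^{1/2}\quad\text{for }0\le s\le L\wedge\tilde L.$$

The second bound extends to all $s\in\mathbb R$. Indeed, both curves have unit speed, they agree for $s\le0$, and
$$\gamma(L+r,y)-\gamma(L,y)=\tilde\gamma(\tilde L+r,y)-\tilde\gamma(\tilde L,y)\qquad(r\ge0).$$
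Interpolation between $C^0$ and $C^k$ now gives
$$\|\gamma-\tilde\gamma\|_{C^1(I\times\mathbb R^2)}\lesssim\delta:=d^{(k-1)/(2k)}.\tag{4.11}$$

*Step 2: from phase to depth.* As in (4.5), $\operatorname{div}A=B_1(0,y)$, and this function is the same for both fields. The chain rule gives
$$b=\partial_s\gamma(\varphi,y),\qquad b\cdot\nabla\varphi=m(\varphi,y),\qquad m:=B_1(0,y)-\partial_2\gamma_2-\partial_3\gamma_3.\tag{4.12}$$
Subtracting the corresponding identity for $\tilde B$, we obtain
$$b\cdot\nabla(\varphi-\tilde\varphi)=m(\varphi,y)-\tilde m(\tilde\varphi,y)+\big(\partial_s\tilde\gamma(\tilde\varphi,y)-\partial_s\gamma(\varphi,y)\big)\cdot\nabla\tilde\varphi.$$
Since $k\ge2$, both $m$ and $\partial_s\gamma$ are Lipschitz in $s$. So (4.11) yields
$$|b\cdot\nabla(\varphi-\tilde\varphi)|\lesssim|\varphi-\tilde\varphi|+\delta\quad\text{on }M.$$

Outside $M^{int}$ we have $|\varphi-\tilde\varphi|\le|L-\tilde L|\lesssim\delta$. By non-trapping and compactness, every point of $M$ is joined to $\partial M$ by an arc of a $B$-field line of uniformly bounded length. Gronwall's inequality gives $|\varphi-\tilde\varphi|\lesssim\delta$ everywhere, and hence $|A-\tilde A|\lesssim\delta$.

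Finally, $\partial_1(A-\tilde A)=B-\tilde B$, and $\partial_1^{k+1}(A-\tilde A)$ is bounded. The Landau–Kolmogorov inequality in $x_1$ gives
$$\|B-\tilde B\|_{L^\infty}\lesssim\delta^{k/(k+1)}=d^\theta.\qquad∎$$

**Remark 4.5** [Reconstruction]. Once $\gamma$ has been found chord by chord, (4.12) reduces the rest of the inversion to ODEs. Along a field line, $s=\varphi$ and $x=(x_1,y)$ solve
$$\dot s=m(s,y),\qquad\dot x=\partial_s\gamma(s,y).$$
Integrating from $\partial M$ gives $\varphi$, and then $B=(\partial_1\varphi)\,\partial_s\gamma(\varphi,y)$.

### 4.6 Consistency of the posterior mean: proof of Theorem 3.1

We follow the strategy of [MNP]. Put $\rho(B,\tilde B)=\|C_B-C_{\tilde B}\|_{L^2(\mu)}$, and let $\mathcal N(\delta)$ be the number of $\rho$-balls of radius $\delta$ needed to cover $\mathcal F$. We use the following contraction theorem for uniformly bounded regression functions, from [MNP, Section 5.4] and, for general designs, [Ni, Section 1.3].

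> Let $\delta_N\to0$ and $N\delta_N^2\to\infty$. Suppose that, for some $c>0$ and all large $N$,
> $$\Pi(\rho(B,B_0)\le\delta_N)\ge e^{-cN\delta_N^2},\qquad\log\mathcal N(\delta_N)\le cN\delta_N^2.$$
> Then, for $c'$ large enough and with $P_{B_0}^N$-probability tending to one,
> $$\Pi\big(\rho(B,B_0)>c'\delta_N\,\big|\,D_N\big)\le e^{-N\delta_N^2}.\tag{4.13}$$

In both designs $\lambda$ has a finite second moment, so (2.2) gives $\rho(B,\tilde B)\lesssim\|B-\tilde B\|_{L^\infty}$.

**(a)** Since $\mathcal F$ is compact and $B_0$ lies in the support of $\Pi$, the hypotheses hold when $\delta_N\to0$ slowly enough. By Theorem 1.2, the continuous function $\rho(\cdot,B_0)$ vanishes on $\mathcal F$ only at $B_0$. By compactness, the sets $\{\rho(\cdot,B_0)\le c'\delta_N\}$ shrink to $B_0$ in $C^1(M)$. The claim follows from (4.13), since $\mathcal F$ is bounded in $C^1(M)$.

**(b)** By (3.1) and the entropy bound $\log\mathcal N(\delta)\lesssim\delta^{-3/k}$, the hypotheses hold with $\delta_N=N^{-1/(a+2)}$. We claim that
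$$d_v\lesssim\rho^{1/5}\quad\text{on }\mathcal K\times\mathcal K.\tag{4.14}$$

Let $\Delta(y,\lambda)=|C_B-C_{\tilde B}|_F$, extended by zero to $y\notin M_v$. Compute it on the segments of Section 4.5. It is then seen to be bounded, with Lipschitz constants $O(|\lambda|)$ in $y$ and $O(1)$ in $\lambda$.

If $\Delta(y_0,\lambda_0)=\Delta_0$, it follows that $\Delta\ge\Delta_0/2$ on a box about $(y_0,\lambda_0)$ of volume $\gtrsim\Delta_0^3(1+|\lambda_0|)^{-2}$. The design density there is $\gtrsim(1+|\lambda_0|)^{-4}$. Therefore
$$\Delta(y,\lambda)\lesssim\rho^{2/5}(1+|\lambda|)^{6/5}.$$

For $|\lambda|\ge1$, this gives $\Delta\lesssim\Delta^{5/6}\lesssim\rho^{1/3}|\lambda|$. For $|\lambda|\le1$, the function $C_B-C_{\tilde B}$ is $O(\rho^{2/5})$ and has bounded second derivative in $\lambda$, so its first derivative is $O(\rho^{1/5})$. It vanishes at $\lambda=0$, so $\Delta\lesssim\rho^{1/5}|\lambda|$. Since $\rho$ is bounded, (4.14) follows.

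Combining Theorem 2.3, (4.13) and (4.14), we obtain, with probability tending to one,
$$\|\bar B_N-B_0\|_{L^\infty}\le\int\|B-B_0\|_{L^\infty}\,d\Pi(B\,|\,D_N)\lesssim\delta_N^{\theta/5}+e^{-N\delta_N^2}.$$
This proves (b). ∎
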